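# A Short Proof for Differentially Private Robust Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit private low-rank approximation in the entrywise $\ell_p$-norm for $p\in[1,2)$. Given $A\in\mathbb R^{n\times d}$, the task is to release a rank-$k$ matrix $M$ with $\|A-M\|_p\le\alpha\cdot\mathsf{OPT}_k(A)+\tau$. The main theorem of Arora, Braverman and Upadhyay (NeurIPS 2018) asserts that $\alpha=\widetilde O(k^{2(2-p)/p})$ and $\tau=\widetilde O(k^2(n+kd)/\varepsilon)$ are achievable in polynomial time and $\widetilde O(k(n+d))$ space. We derive this guarantee from one optimality condition, one determinant estimate and a triangle inequality. The argument gives the smaller values $\alpha=\widetilde O(k^{3(2-p)/(2p)})$ and $\tau=\widetilde O(k^{1+1/p}(n+d)/\varepsilon)$. We use a different algorithm, and we show that this is necessary: the original one is not private as stated, and recalibrating its Laplace noise cannot give the claimed error.

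## 1 Introduction

A few corrupted entries can ruin the best Frobenius-norm approximation of a matrix. A standard remedy is to measure error in the entrywise norm $\|A\|_p=(\sum_{i,j}|A_{ij}|^p)^{1/p}$ with $p<2$, for which Song, Woodruff and Zhong [16] gave efficient approximation algorithms. When the entries describe individuals, the approximation should also be private in the following sense [5].

**Definition 1.** Matrices $A,A'$ are *neighbors* if $\|A-A'\|_1\le1$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal M(A)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(A')\in\mathcal E]+\delta$ for every pair of neighbors and every event $\mathcal E$.

Arora, Braverman and Upadhyay [1] were the first to combine the two requirements. They add Laplace noise to $p$-stable sketches of $A$ and follow the noise through a chain of sketched regression problems. We know of no other published argument for their theorem.

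### 1.1 Formal Problem Statement and Contributions

Write $\theta=1/p-1/2$ and $\mathsf{OPT}_k(A)=\min_{\mathsf{rank}(X)\le k}\|A-X\|_p$. The notation $\widetilde O$ suppresses polylogarithmic factors in $n,d,k$.

**Definition 2.** An algorithm is $(\alpha,\tau)$-*accurate* if, on every input $A$, it returns a matrix $M$ of rank at most $k$ satisfying $\|A-M\|_p\le\alpha\,\mathsf{OPT}_k(A)+\tau$ with probability at least $9/10$.

Our first contribution is a short proof of the privacy, accuracy, time and space guarantees of [1, Theorem 10], for every $p\in[1,2)$. It uses no lemma from [1] or [16]. Table 1 compares the two arguments.

**Table 1:** Bounds and ingredients.

| | [1, Theorem 10] | Theorem 6 |
|---|---|---|
| $\alpha$ | $O((k\log k\log\frac1\delta)^{4\theta}\log d\log n)$ | $O((k\log k)^{3\theta}\log d\log n)$ |
| $\tau$ | $\widetilde O(k^2(n+kd)\log^2(\frac1\delta)/\varepsilon)$ | $\widetilde O(k^{1+1/p}(n+d)\log(\frac1\delta)/\varepsilon)$ |
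| $\ell_p$ tools | dilation and contraction of $p$-stable matrices, two sketched-regression lemmas | Lewis weights |
| Error analysis | six auxiliary regressions and a rank-constrained one | one determinant and a three-term identity |

Our second contribution explains the change of algorithm. The privacy argument of [1] requires a $p$-stable matrix to have logarithmic dilation with probability $1-\delta$, which heavy tails rule out. Appendix C shows that their theorem is false if read as a claim about their particular pseudocode. What we prove is that an algorithm with all of its stated guarantees exists.

The ingredients have clear precedents.

- Finding a range privately and then projecting onto it is the scheme of Hardt and Roth [10].
- Releasing a Gaussian vector whose covariance solves a log-determinant regularized semidefinite program is due to Eliáš, Kapralov, Kulkarni and Lee [7]. Blocki et al. [2] used data-dependent covariances earlier, and [6, 8, 12] develop the log-determinant method for graph cuts. Lemmas 8 and 9 adapt it to $\ell_q$ constraints and a subspace.
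- Lemma 10 adapts the determinant analysis of weak greedy algorithms by DeVore, Petrova and Wojtaszczyk [4]; see also Gilles [9]. We rescale the rows of their triangular matrix, which removes any dependence on the magnitude of $A$.
- Reducing the rank through a small Euclidean problem is an idea used in [16].

## 2 Basic Preliminaries

Transposing if necessary, assume $n\ge d$, and put $N=n+d$. Let $q\in(2,\infty]$ be conjugate to $p$, so that $\theta=1/2-1/q$. We write $\log x=\max(1,\ln x)$, and $\lesssim$ hides absolute constants. Operator norms are $\|\cdot\|_{a\to b}$, the nuclear norm is $\|\cdot\|_*$, and $[B]_k$ is the rank-$k$ truncated SVD of $B$.

Distances are taken in $\ell_p$. For a subspace $U\subseteq\mathbb R^n$, duality gives
$$\operatorname{dist}(u,U)=\max\{x^\top u:\ x\perp U,\ \|x\|_q\le1\}.\tag{1}$$
We measure how much of $A$ lies outside $U$ by
$$\Delta(U)=\max_{\|y\|_q\le1}\operatorname{dist}(Ay,U).$$

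**Fact 3** (Privacy, see [5]). Adding independent $\mathsf{Lap}(s/\varepsilon)$ noise to the coordinates of a function of $\ell_1$-sensitivity $s$ is $(\varepsilon,0)$-private. Privacy parameters add under adaptive composition and survive post-processing. A mechanism is $(\varepsilon,\delta)$-private if, for all neighbors $A,A'$, the log-ratio of its output densities under $A$ and $A'$ is at most $\varepsilon$ with probability at least $1-\delta$ under $A$.

**Fact 4** (Gaussian estimates). Let $z\in\mathbb R^\ell$ be a centered Gaussian vector, and let $\sigma$ be the vector of standard deviations of its coordinates.

- (a) $\mathsf E\|z\|_q^2\lesssim\|\sigma\|_q^2\log \ell$.
- (b) For every seminorm $\varphi$, $\Pr[\varphi(z)^2\ge\frac12\mathsf E\varphi(z)^2]\ge c_0$, where $c_0>0$ is absolute.
- (c) For a standard normal $\zeta$ and $|a|\le1/4$, $\mathsf Ee^{a(\zeta^2-1)}\le e^{2a^2}$.

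Part (a) follows from $\|z\|_q\le\|\sigma\|_q\max_i|z_i|/\sigma_i$. Part (b) is the Paley–Zygmund inequality combined with Kahane's inequality $\mathsf E\varphi(z)^4\lesssim(\mathsf E\varphi(z)^2)^2$. Part (c) is the usual chi-squared bound.

**Fact 5** (Lewis [11]; Cohen and Peng [3, Section 3]). Let $U\subseteq\mathbb R^n$ have dimension at most $r$, and ignore coordinates on which $U$ vanishes. In polynomial time and $O(nr)$ space one can find $W=\operatorname{diag}(w)$, with $w_i>0$ and $\sum_iw_i=1$, such that an orthonormal basis $Q$ of $W^{-\theta}U$ has rows satisfying $\|Q_{i:}\|_2^2\le16rw_i$.

These are 2-approximate Lewis weights, normalized to sum to one. We call
$$(J,S)=(W^\theta Q,\ Q^\top W^{-\theta})$$
a *Lewis pair* for $U$. Note that $JSu=u$ for all $u\in U$.

Like [1], we work with real arithmetic, exact samples from standard distributions, and exact SVDs. Space means working memory: the input is read-only and the output is returned in factored form.

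## 3 Differentially private robust LRA by greedy probing

Without privacy, one could build a good column space greedily: find a vector $y$ for which $Ay$ is far from the current space, and add $Ay$ to it. Once $y$ is public and $\|y\|_q\le1$, the vector $Ay$ has sensitivity one. So the only step that needs more than Laplace noise is the choice of $y$.

### 3.1 Proposed Algorithm

The algorithm has three parts: (a) a private choice of $y$, (b) about $k\log k$ greedy rounds, and (c) a projection followed by an SVD. Table 2 lists the parameters, where $C$ is a large and $c$ a small absolute constant.

**Table 2:** Parameters.

| $m$ | $\varepsilon_0$ | $\delta_0$ | $\lambda_0$ | $\gamma$ (analysis only) |
|---|---|---|---|---|
| $\lceil Ck\log(k\log n)\rceil$ | $\varepsilon/(4m)$ | $\delta/(2m)$ | $8\ln(1/\delta_0)/\varepsilon_0$ | $c/\sqrt{\log n\log d}$ |

**Algorithm 1** GREEDY-LRA

**Input:** $A\in\mathbb R^{n\times d}$ and a target rank $k$.

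1. **Greedy rounds:** Set $U_0=\{0\}$. For $t=1,\dots,m$, let
$$y_t=\text{PROBE}(A,U_{t-1}),\qquad u_t=Ay_t+g_t,\qquad U_t=U_{t-1}+\operatorname{span}(u_t),$$
where $g_t\sim\mathsf{Lap}(1/\varepsilon_0)^n$.
2. **Project:** Take a Lewis pair $(J,S)$ for $U_m$. Let $Z=SA+G$, where $G$ has independent $\mathsf{Lap}(4\|S\|_{1\to1}/\varepsilon)$ entries.
3. **Output:** Take a Lewis pair $(K,T)$ for the row space of $Z$. Return $M=J[ZT^\top]_kK^\top$.

**Algorithm 2** PROBE

**Input:** $A$ and a public subspace $U\subseteq\mathbb R^n$.

1. **Scale:** Let $\nu$ be the Frobenius norm of $A$ after its columns are orthogonally projected onto $U^\perp$. Set $\lambda=\lambda_0+|\nu+\xi|/(16N^2)$, where $\xi\sim\mathsf{Lap}(1/\varepsilon_0)$.
2. **Solve:** Let $V=U^\perp\times\mathbb R^d$ and $H=\frac1{2\lambda}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Among diagonal matrices $D$ for which the quadratic form $(D-H)|_V$ is positive definite, minimize
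$$f(D)=\|D\|_{p/(2-p)}-\ln\det\big((D-H)|_V\big).$$
3. **Sample:** Draw a centered Gaussian $(x,y)\in V$ with covariance $\Sigma=((D-H)|_V)^{-1}$. Return $y/\|y\|_q$.

Step 1 of PROBE serves only to make the running time independent of the magnitude of $A$. Privacy and accuracy would also hold with $\lambda=\lambda_0$.

**Theorem 6.** *Let $p\in[1,2)$, $\varepsilon>0$ and $\delta\in(0,1)$. GREEDY-LRA is $(\varepsilon,\delta)$-differentially private. It can be implemented in $\mathsf{poly}(k,n,d)\cdot(\varepsilon+\log(1/\delta))$ time and $\widetilde O(k(n+d))$ space. Its output $M$ has rank at most $k$, and with probability at least $9/10$,*
$$\|A-M\|_p\le O\big((k\log k)^{\frac{3(2-p)}{2p}}\log d\log n\big)\,\mathsf{OPT}_k(A)+\widetilde O\big(k^{1+1/p}(n+d)\log(1/\delta)/\varepsilon\big).$$

For $p=1$ this gives $\alpha=\widetilde O(k^{3/2})$ and $\tau=\widetilde O(k^2(n+d)\log(1/\delta)/\varepsilon)$. The proof is in Appendices A and B.

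**Remark 1.** Both error terms are at most those of [1, Theorem 10], since $3\theta\le4\theta$ and $1+1/p\le2$. The factor $\varepsilon+\log(1/\delta)$ in the running time reflects the precision to which $f$ is minimized. For the value $\delta=\Theta(n^{-\log n})$ used in [1] and any $\varepsilon\le\mathsf{poly}(n,d)$, the time is $\mathsf{poly}(k,n,d)$.

## 4 Discussion

Choosing measurements adaptively shortens the analysis. A single optimality condition gives both the privacy and the usefulness of each measurement, and a determinant shows that few measurements suffice.

The cost is computational: the algorithm solves convex programs and reads $A$ many times. It therefore does not yield the streaming and continual-release corollaries of [1], and we make no claim about those or about the separate PCA results of that paper. By Proposition 12, a one-pass algorithm with the same error would need more than a linear sketch with calibrated Laplace noise.

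# Supplementary Material

Throughout, write $A=A^*+E$, where $\mathsf{rank}(A^*)\le k$ and $\|E\|_p=\mathsf{OPT}:=\mathsf{OPT}_k(A)$.

## A Auxiliary Lemmas

### A.1 Lewis pairs

**Lemma 7.** *Let $(J,S)$ and $(K,T)$ be Lewis pairs for subspaces of dimension at most $r$. For matrices $B$ of matching size:*

- *(a) $\|J\|_{2\to p}\le1$ and $\|JBK^\top\|_p\le\|B\|_F$.*
- *(b) $\|S\|_{p\to2}\lesssim r^\theta$, and the vector $(\|Se_i\|_2)_i$ has $\ell_q$-norm at most $4\sqrt r$.*
- *(c) $\|SBT^\top\|_F\lesssim r^{2\theta}\|B\|_p$.*

*Proof.* (a) Since $1/p=\theta+1/2$, Hölder's inequality gives $\|W^\theta v\|_p\le\|v\|_2$ for any weights summing to one. Apply this to the weights $w_i$ of $J$, and then to their products $w_iw'_j$ with the weights of $K$.

(b) We have $\|Se_i\|_2\le4\sqrt r\,w_i^{1/q}$. This gives the second claim, and also the first when $q=\infty$. For finite $q$ we have $\theta q=(q-2)/2$, so for $\|z\|_2=1$,
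$$\|S^\top z\|_q^q=\sum_i\left(\frac{(Q_{i:}z)^2}{w_i}\right)^{\theta q}(Q_{i:}z)^2\le(16r)^{\theta q}.$$

(c) Use (b) on the rows of $SB$, then Minkowski's inequality, then (b) on the columns of $B$:
$$\|SBT^\top\|_F\lesssim r^\theta\Big(\sum_i\|(SB)_{i:}\|_p^2\Big)^{1/2}\le r^\theta\Big(\sum_j\|SB_{:j}\|_2^p\Big)^{1/p}\lesssim r^{2\theta}\|B\|_p.\qquad\square$$

### A.2 One probe

Let $\mathcal K$ be the set of positive semidefinite $N\times N$ matrices with range in $V$ whose diagonal has $\ell_{q/2}$-norm at most one. We regard $\Sigma$ and $\Sigma^{-1}$ as $N\times N$ matrices that vanish on $V^\perp$.

The convex function $f$ tends to infinity both at the boundary of its domain and as $\|D\|\to\infty$, so it has a minimizer $D$. There, the diagonal of $\Sigma$ is a subgradient of $\|\cdot\|_{p/(2-p)}$, whose dual norm is $\|\cdot\|_{q/2}$. Hence $\Sigma$ belongs to $\mathcal K$ and maximizes $\langle D,\cdot\rangle$ over $\mathcal K$. Since $D=H+\Sigma^{-1}$ as forms on $V$,
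$$\langle H+\Sigma^{-1},X-\Sigma\rangle\le0\qquad\text{for all }X\in\mathcal K.\tag{2}$$
The next two lemmas come from two choices of $X$.

**Lemma 8.** *For every fixed $U$, PROBE is $(2\varepsilon_0,\delta_0)$-private.*

*Proof.* Since $\nu$ has sensitivity one, releasing $\lambda$ costs $\varepsilon_0$. Fix $\lambda\ge\lambda_0$, and let $\Sigma,\Sigma'$ come from neighbors $A,A'$. Let $\mu_i>0$ be the eigenvalues of $\Sigma'^{-1}\Sigma$ on $V$, and put $\rho=(\sum_i(\mu_i-1)^2)^{1/2}$.

Both covariances have diagonal entries at most one, and $\Sigma-\Sigma'=\Sigma'^{1/2}B\Sigma'^{1/2}$ with $\|B\|_{2\to2}\le\rho$. So every entry of $\Sigma-\Sigma'$ has magnitude at most $\min(\rho,2)$. Add (2) with $X=\Sigma'$ to its counterpart for $A'$ with $X=\Sigma$. As $\|H-H'\|_1\le1/\lambda$, we get
$$\kappa:=\sum_i\frac{(\mu_i-1)^2}{\mu_i}=\langle\Sigma^{-1}-\Sigma'^{-1},\Sigma'-\Sigma\rangle\le\langle H'-H,\Sigma'-\Sigma\rangle\le\frac{\min(\rho,2)}\lambda.$$
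Now $\kappa\ge\rho^2/(1+\rho)$ and $\min(\rho,2)\le3\rho/(1+\rho)$. Thus $\rho\le3/\lambda$ and $\kappa\le2/\lambda$.

Under $A$, the log-ratio of the two Gaussian densities is distributed as
$$\tfrac12\sum_i(\mu_i-1)(\zeta_i^2-1)+\tfrac12\sum_i(\mu_i-1-\ln\mu_i),$$
with independent standard normals $\zeta_i$. The second term is at most $\kappa/2$, because $-\ln\mu\le1/\mu-1$. By Fact 4(c) with $a=(\mu_i-1)/(4\rho)$ and Markov's inequality, the first term is at most $2\rho(\ln(1/\delta_0)+1/8)$ with probability at least $1-\delta_0$. The total is then at most $(6\ln(1/\delta_0)+2)/\lambda\le\varepsilon_0$. $\square$

**Lemma 9.** *If $\Delta:=\Delta(U)\ge32\lambda_0N$, then with probability at least $c_0/4$ the output $\hat y$ of PROBE satisfies $\operatorname{dist}(A\hat y,U)\ge2\gamma\Delta$.*

*Proof.* Fix $\xi$ with $|\xi|\le\lambda_0$, an event of probability at least $1/2$. Each column of $A$ is within $\Delta$ of $U$, so $\nu\le\sqrt d\,\Delta$. Therefore $\lambda N\le2\lambda_0N+\Delta/16\le\Delta/8$.

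By (1), there are $x_0\perp U$ and $y_0$, both of $\ell_q$-norm at most one, with $x_0^\top Ay_0=\Delta$. Take $X=zz^\top$ in (2), where $z=(x_0,y_0)/2$. Since $\langle\Sigma^{-1},X\rangle\ge0$ and $\langle\Sigma^{-1},\Sigma\rangle\le N$,
$$\mathsf E[x^\top Ay]=\lambda\langle H,\Sigma\rangle\ge\Delta/4-\lambda N\ge\Delta/8.$$

On the other hand, $x^\top Ay\le\|x\|_q\operatorname{dist}(Ay,U)$. Cauchy–Schwarz and Fact 4(a) give $\mathsf E\operatorname{dist}(Ay,U)^2\gtrsim\Delta^2/\log n$. By Fact 4(b), $\operatorname{dist}(Ay,U)\gtrsim\Delta/\sqrt{\log n}$ with probability at least $c_0$. By Fact 4(a) and Markov's inequality, $\|y\|_q\lesssim\sqrt{\log d}$ with probability at least $1-c_0/2$. On the intersection of these events, $\hat y=y/\|y\|_q$ satisfies the claim. $\square$

### A.3 The greedy rounds

Put $\Delta_t=\Delta(U_t)$, which is nonincreasing in $t$, and $b=\ln(100mn)/\varepsilon_0$.

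**Lemma 10.** *With probability at least $0.98$,*
$$\Delta_m\lesssim\frac{m^{2\theta}}{\gamma\sqrt k}\,\mathsf{OPT}+\frac{nb}\gamma+\lambda_0N.$$

*Proof.* Choose an integer $r\lesssim k\log(k\log n)$ with $r\ge4k$ and $2^r>(4r/\gamma)^{2k}$. Call round $t$ *good* if $\Delta_{t-1}<32\lambda_0N$ or $\operatorname{dist}(Ay_t,U_{t-1})\ge2\gamma\Delta_{t-1}$. By Lemma 9, each round is good with probability at least $c_0/4$ given the past. For $C$ large, there are therefore $r$ good rounds with probability at least $0.99$. Also, all $\|g_t\|_\infty\le b$ with probability at least $0.99$. Assume both events, and keep only $r$ good rounds.

Let $\eta=nb+C_1r^{2\theta}\mathsf{OPT}/\sqrt k$, where $C_1$ is the constant in Lemma 7(c). Suppose for a contradiction that
$$\Delta_m>\max(32\lambda_0N,\ 4\eta/\gamma).$$
Then $\|g_t\|_p\le nb\le\gamma\Delta_m$. So (1) supplies, for each kept round $t$, a vector $x_t\perp U_{t-1}$ with $\|x_t\|_q\le1$ and $x_t^\top u_t\ge\gamma\Delta_{t-1}$. Consider the $r\times r$ matrix indexed by kept rounds,
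$$\Gamma_{st}=x_s^\top u_t/\Delta_{s-1}.$$
It is upper triangular with diagonal entries at least $\gamma$, so $\det\Gamma\ge\gamma^r$. Since $|x_s^\top Ay_t|\le\Delta_{s-1}$, its entries have magnitude at most $2$, so $\|\Gamma\|_{2\to2}\le2r$.

We next show that $\Gamma$ is close to rank $2k$. Let $X,Y,F$ have columns $x_t,y_t,g_t$. Then
$$(x_s^\top u_t)_{s,t}=X^\top A^*Y+X^\top F+X^\top EY.$$
The first term has rank at most $k$. The second has nuclear norm at most $\|X\|_F\|F\|_F\le rnb$.

For the third, take Lewis pairs $(J_1,S_1)$ for the column space of $EY$ and $(K_1,T_1)$ for the row space of $S_1E$. Then
$$X^\top EY=(X^\top J_1)\,B\,(K_1^\top Y),\qquad B=S_1ET_1^\top.$$
By Lemma 7(a), the two outer factors have Frobenius norm at most $\sqrt r$. By Lemma 7(c),
$$\|B-[B]_k\|_{2\to2}\le\|B\|_F/\sqrt k\le C_1r^{2\theta}\mathsf{OPT}/\sqrt k.$$
So the third term differs from a matrix of rank at most $k$ by at most $r\cdot C_1r^{2\theta}\mathsf{OPT}/\sqrt k$ in nuclear norm.

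Altogether, $\Gamma$ is within nuclear norm $r\eta/\Delta_m\le r\gamma/4$ of a matrix of rank at most $2k$. Its smallest $r-2k\ge r/2$ singular values therefore have mean at most $\gamma/2$. By the AM–GM inequality,
$$\gamma^r\le\det\Gamma\le(2r)^{2k}(\gamma/2)^{r-2k}.$$
This says $2^r\le(4r/\gamma)^{2k}$, contrary to the choice of $r$. $\square$

## B Missing Proofs

### B.1 Proof of Theorem 6: privacy and accuracy

Here we analyze the algorithm with $f$ minimized exactly. Appendix B.2 accounts for approximate minimization.

**Privacy.** Since $\|y_t\|_\infty\le1$, the vector $Ay_t$ has $\ell_1$-sensitivity at most one. With Lemma 8, each round is thus $(3\varepsilon_0,\delta_0)$-private. The matrix $SA$ has sensitivity at most $\|S\|_{1\to1}$, so releasing $Z$ costs $\varepsilon/4$. The rest is post-processing. By composition, the algorithm is $(\varepsilon,\delta/2)$-private.

**Accuracy.** Let $R=(I-JS)A$. Since $Z=ZT^\top K^\top$,
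$$A-M=R-JG+J\big(ZT^\top-[ZT^\top]_k\big)K^\top.\tag{3}$$

*The last two terms.* Put $\omega=\sum_j\|G_{:j}\|_2$. Lemma 7(a) gives $\|JG\|_p\le\omega$. The matrix $SA^*T^\top$ has rank at most $k$, so by Lemma 7 and the optimality of the truncated SVD, the last term of (3) has $\ell_p$-norm at most
$$\|ZT^\top-SA^*T^\top\|_F\le\|SET^\top\|_F+\|GT^\top\|_F\lesssim m^{2\theta}\mathsf{OPT}+m^\theta\omega.$$
Moreover, $\|S\|_{1\to1}\le\sqrt m\,\|S\|_{p\to2}\lesssim m^{1/2+\theta}$. By Markov's inequality, $\omega\lesssim m^{1+\theta}d/\varepsilon$ with probability at least $0.99$.

*The first term.* By Lemma 7, $\|I-JS\|_{p\to p}\lesssim m^\theta$. Since $I-JS$ vanishes on $U_m$, it follows that $\|R\|_{q\to p}\lesssim m^\theta\Delta_m$.

Let $(K_*,T_*)$ be a Lewis pair for the row space of $A^*$, and put $\Pi=T_*^\top K_*^\top$. Then $A^*\Pi=A^*$, so
$$R=(I-JS)E(I-\Pi)+R\Pi.$$
Applying the $p\to p$ bounds to columns and then to rows, the first summand has $\ell_p$-norm $\lesssim m^{2\theta}\mathsf{OPT}$. For the second, let $\zeta$ be a standard Gaussian vector. Use Lemma 7(a), the bound $\|v\|_2^p\lesssim\mathsf E|v^\top\zeta|^p$, and finally Fact 4(a) with Lemma 7(b):
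$$\begin{aligned}\|R\Pi\|_p&\le\Big(\sum_i\|(RT_*^\top)_{i:}\|_2^p\Big)^{1/p}\lesssim\big(\mathsf E\|RT_*^\top\zeta\|_p^p\big)^{1/p}\\&\le\|R\|_{q\to p}\big(\mathsf E\|T_*^\top\zeta\|_q^2\big)^{1/2}\lesssim m^\theta\Delta_m\sqrt{k\log d}.\end{aligned}$$

Substitute these bounds and Lemma 10 into (3). With probability at least $0.97$,
$$\|A-M\|_p\lesssim m^{3\theta}\sqrt{\log n}\,\log d\cdot\mathsf{OPT}+m^\theta\sqrt{k\log d}\,\Big(\frac{nb}\gamma+\lambda_0N\Big)+\frac{m^{1+2\theta}d}\varepsilon.$$
Since $m\lesssim k\log k\cdot\log\log n$ and $(\log\log n)^{3/2}\lesssim\sqrt{\log n}$, the coefficient of $\mathsf{OPT}$ is $O((k\log k)^{3\theta}\log n\log d)$. Since $1+2\theta\le3/2+\theta=1+1/p$, the other terms are $\widetilde O(k^{1+1/p}N\log(1/\delta)/\varepsilon)$. $\square$

### B.2 Proof of Theorem 6: time and space

Everything except steps 2 and 3 of PROBE takes polynomial time and $O(mN)$ space. For those steps we use a standard interior-point method and recompute matrix entries instead of storing them.

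Let $P$ be an orthonormal basis of $V$, represented by at most $m$ Householder reflections. Put $\Omega(D)=P^\top(D-H)P$ and $\beta=\delta e^{-\varepsilon}/(200m)$.

**Precision.** If $|\xi|>\ln(1/\beta)/\varepsilon_0$, which has probability $\beta$, return a fixed unit vector. Otherwise
$$h:=2+\|P^\top HP\|_F\le2+\nu/\lambda\le2+16N^2+\ln(1/\beta),$$
and we minimize $f$ to additive accuracy $\beta^2$.

Let $D_*$ be an exact minimizer, and write $\Omega=\Omega(D)$ and $\Omega_*=\Omega(D_*)$. The subgradient property from Appendix A.2 gives
$$f(D)-f(D_*)\ge\operatorname{tr}(\Omega_*^{-1}\Omega-I)-\ln\det(\Omega_*^{-1}\Omega)=2\,\mathrm{KL}\big(\mathcal N(0,\Omega_*^{-1})\,\big\|\,\mathcal N(0,\Omega^{-1})\big).$$
By Pinsker's inequality, each call is within total variation $2\beta$ of an exact call. The whole algorithm is thus within $\delta e^{-\varepsilon}/100$ of the one analyzed in Appendix B.1. It is therefore $(\varepsilon,\delta)$-private and succeeds with probability at least $0.96$.

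**Time.** We use the path-following theorem [15, Section 2.4]. Suppose a convex body of diameter $R_1$ has a $\vartheta$-self-concordant barrier and contains a known ball of radius $R_0$. Then a linear function can be minimized to within an $\eta$ fraction of its range in $O(\sqrt\vartheta\log(\vartheta R_1/(R_0\eta)))$ Newton steps.

Introduce variables $w\in\mathbb R_+^N$ and $t\in\mathbb R$, and write $s=\sum_iw_i$. Minimizing $f$ is equivalent to minimizing $s+t$ subject to
$$|D_{ii}|\le w_i^{2\theta}s^{1-2\theta}\quad(1\le i\le N),\qquad t\ge-\ln\det\Omega(D),\qquad s+t\le2hN+3.$$
Indeed, the least $s$ allowed by the first constraints is $\|D\|_{p/(2-p)}$. The feasible set contains the ball of radius $1/(2N)$ around $D=hI$, $w_i=2h$, $t=1$. Its diameter is $\mathsf{poly}(N,h)$, because $|D_{ii}|\le s$ and $t\ge-N\ln(s+h)$.

The standard barriers for the power cone [13] and for the epigraph of a barrier [14, Chapter 5] add up to the $O(N)$-self-concordant barrier
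$$-\sum_i\ln\!\big((w_i^{4\theta}s^{2-4\theta}-D_{ii}^2)\,w_is\big)-\ln(t+\ln\det\Omega)-\ln\det\Omega-\ln(2hN+3-s-t).$$
So $O(\sqrt N\log(Nh/\beta))$ Newton steps suffice.

**Space.** Conjugate gradients solves a positive definite system of order $O(N)$ with $O(N)$ matrix-vector products and $O(N)$ space. This gives any entry of $P\Omega^{-1}P^\top$ on demand.

It also gives the vectors $v_j=\Omega_j^{-1}e_j$, padded with zeros, where $\Omega_j$ is the leading $j\times j$ block of $\Omega$. These vectors are $\Omega$-orthogonal, and $\pi_j:=v_j^\top\Omega v_j=\det\Omega_{j-1}/\det\Omega_j$. Hence $\ln\det\Omega=-\sum_j\ln\pi_j$, and $P\sum_j\zeta_jv_j/\sqrt{\pi_j}$ is the required Gaussian sample. Both sums can be accumulated one term at a time.

Each entry of the barrier's gradient and Hessian is an explicit function of the iterate, of $\ln\det\Omega$, and of entries of $P\Omega^{-1}P^\top$. An outer run of conjugate gradients therefore performs a Newton step in polynomial time and $O(N)$ further space. The total space is $O(mN)=\widetilde O(k(n+d))$. $\square$

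## C A Closer Look at Sketching

This appendix is not used in the proof of Theorem 6. It explains why the algorithm of [1] had to be replaced.

A $p$-stable variable with $p<2$ exceeds $L\ge1$ in magnitude with probability at least $c_pL^{-p}$. So for every $k$, the logarithmic sensitivity bound used in [1] fails with probability far above $n^{-\log n}$. In the following case, the failure can be read directly from the output.

**Proposition 11.** *Fix $p\in[1,2)$. Let $\varepsilon=1$, $\delta=\Theta(n^{-\log n})$ and $n=d=k$. For large $n$, the algorithm ROBUST-LRA of [1] is not $(\varepsilon,\delta)$-differentially private.*

*Proof.* We use the notation of [1]. That algorithm publishes $p$-stable matrices $S,T$ and forms $Z=SAT+N_3$, where $N_3$ is Laplace noise of scale $\sigma=O(\log^2n)$. It outputs $M=Y_c\widehat XY_r$, where $\widehat X$ minimizes $\|SY_cXY_rT-Z\|_F$ over rank at most $k$.

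Almost surely $S,T,Y_c,Y_r$ all have rank $n$. Then $Y_cXY_r$ ranges over all $n\times n$ matrices, so $M=A+S^\dagger N_3T^\dagger$. In particular $M_{11}=A_{11}+a^\top N_3b$, where $a$ is the first row of $S^\dagger$ and $b$ is the first column of $T^\dagger$.

The number $1/\|a\|_2$ is the Euclidean distance from $S_{:1}$ to the span of the other columns. It is at least $|v^\top S_{:1}|$, where $v$ is a unit normal to that span chosen independently of $S_{:1}$. The variable $v^\top S_{:1}$ is $p$-stable with scale $\|v\|_p\ge1$. The same reasoning applies independently to $b$. So for $L=\max(1,\sqrt{10\sigma})$, the public event $\mathcal E=\{\|a\|_2,\|b\|_2\le1/L\}$ has probability $\Omega(\log^{-4}n)$.

On $\mathcal E$, the noise $a^\top N_3b$ has variance at most $0.02$. By Chebyshev's inequality, the event $\mathcal E\cap\{M_{11}>1/2\}$ has probability at most $0.08\Pr[\mathcal E]$ for $A=0$, and at least $0.92\Pr[\mathcal E]$ for its neighbor $e_1e_1^\top$. Privacy would force $\delta\ge(0.92-0.08e)\Pr[\mathcal E]=\Omega(\log^{-4}n)$. $\square$

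One could restore privacy by scaling the noise to the true sensitivity of the sketches. Assouad's method shows that the error $\widetilde O((n+d)/\varepsilon)$ is then out of reach, already for $p=k=1$.

**Proposition 12.** *Let $\mathcal L$ be a possibly random linear map, chosen independently of $A$, with $\ell_1$-sensitivity at most $\varepsilon$. Suppose $M$ is computed from $\mathcal L$ and from $\mathcal L(A)$ plus independent $\mathsf{Lap}(1)$ noise. Then for some rank-one matrix $A$,*
$$\Pr\big[\|A-M\|_1\le n\sqrt d/(20\varepsilon)\big]<9/10.$$

*Proof.* Let $A=a\,uv^\top$, where $u,v$ are uniform sign vectors and $a=1/(2\varepsilon\sqrt d)$. Flipping $u_i$ shifts $\mathcal L(A)$ by $z=\pm2a\mathcal L(e_iv^\top)$, and $\mathsf E\|z\|_2^2\le4a^2d\varepsilon^2=1$.

Shifting standard Laplace noise by $z$ gives KL divergence at most $\|z\|_2^2/2$, hence total variation at most $\|z\|_2/2$. So any guess of $u_i$ is wrong with probability at least $1/4$, even given $v$ and the other signs.

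Guess $u_i$ by the sign of $(Mv)_i$. Each wrong guess forces an $\ell_1$ error of at least $ad$ in row $i$. If $\|A-M\|_1\le adn/10=n\sqrt d/(20\varepsilon)$ held with probability at least $9/10$ for every such $A$, the expected fraction of wrong guesses would be at most $1/5$. This contradicts the lower bound of $1/4$. $\square$
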